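\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ri}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\sS}{\mathsf S}
\newcommand{\sM}{\mathsf M}
\newcommand{\sd}{\mathsf d}
\newcommand{\bff}{\mathbf f}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newcommand{\Hsub}{H_{\mathrm{sub}}}
\newcommand{\dist}{\operatorname{dist}}
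\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[The limits of shifting in two-level Helmholtz solvers]
{The limits of adaptive shifting in two-level Helmholtz solvers
on periodic planar grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much two-level Schwarz methods for
$-\Delta u-(k^2+\ri\eps)u=f$, $0\le\eps\le k^2$, in a polygon can gain from a
good choice of shifts. We assume that, away from the boundary, the grids and
local solvers are periodic and the coarse equations are solved exactly. The
coarse shift may be complex and may be chosen adaptively at every step. For a
piecewise-linear coarse space on a uniform mesh of diameter $H$, and local
operations of range $\rho\ge2H$, we exhibit data for which every such method
needs at least a constant times
\[
m_*=\min\{1,k/\eps\}\,\min\{k(kH)^r,\,1/\rho\}
\]
steps. Here $r=4$ if the triangles are equilateral and $r=2$ otherwise.
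Conversely, $O((1+m_*)\log^4k)$ steps suffice for a stable piecewise-linear
discretisation on a uniform refinement, if the domain is convex (an equilateral
triangle when $r=4$). In the equilateral case with $\eps=0$, a real part in the
shift thus allows $H\sim k^{-5/4}$, whereas imaginary shifts need
$H\lesssim k^{-3/2}$, up to logarithms, when $\rho\sim H\lesssim k^{-1}$. We also
show that every fixed periodic coarse stencil needs order $k$ steps when
$\eps=0$ and $\rho\sim H\sim k^{-1}$. Within this class of methods, and at this
coarse resolution, the complexity $n^{4/3}$ observed by Graham, Spence and
Vainikko for $n\sim k^3$ unknowns cannot be improved.
\end{abstract}

\maketitle

\section{Introduction}

We study iterative solvers for finite-element discretisations of
\begin{equation}\label{eq:bvp}
-\Delta u-(k^2+\ri\eps)u=f\quad\text{in }\Omega,\qquad
\partial u/\partial n-\ri ku=g\quad\text{on }\Gamma,
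\end{equation}
where $\Omega\subset\R^2$ is a bounded Lipschitz polygon with boundary $\Gamma$,
$k\ge2$ and $0\le\eps\le k^2$.

Graham, Spence and Vainikko \cite{GSV} analysed two-level additive Schwarz
preconditioning for \eqref{eq:bvp}, with subdomains of diameter $\Hsub$ and a
piecewise-linear ($P1$) coarse space on a mesh of diameter $H$. For generous
overlap their theory requires
\begin{equation}\label{eq:gsv}
k\Hsub\lesssim\eps/k^2,\qquad kH\lesssim(\eps/k^2)^3,
\end{equation}
and it gives a bounded number of GMRES iterations when $\eps\sim k^2$. They also
solved the problem with $\eps=0$ using preconditioners built with an artificial
absorption, or shift, and asked how the shift and $H$ should be chosen
\cite[\S6]{GSV}. Experiments with $n\sim k^3$ unknowns and $k\le100$ led them to a
shift of size $k$, to $H\sim\Hsub\sim k^{-1}$, and to flexible GMRES. The fitted
iteration counts grew like $k^{0.4}$ to $k^{0.6}$, and the measured time like
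$n^{4/3}$.

Sublinear growth of the iteration count would leave room for a complexity below
$n^{4/3}\sim kn$. There is also much freedom left to exploit. A shift can have a
real part, and flexible GMRES allows a new shift at every iteration. Since
rational Krylov methods with well-placed poles can be far faster than those with
one repeated pole, a lower bound for each individual preconditioner would not
settle what is possible. Our aim is to find the best iteration count over all
sequences of shifts.

\subsection{Summary of the main results}

We consider methods made of \emph{steps} (Definition \ref{def:step}). A step
consists of any number of local operations of range at most $\rho$, applied to
vectors already computed, and of one coarse solve in which $k^2+\ri\eps$ is
replaced by a complex number $\zeta$. For Schwarz methods
$\rho=\max\{2H,\Hsub\}$. All choices may depend on the data. There are two
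restrictions, both imposed only away from $\Gamma$: the grids and local
operations are invariant under translations of the coarse lattice, and the
coarse equations hold exactly. Put
\[
L:=\min\{1,k/\eps\}\qquad(L:=1\text{ if }\eps=0).
\]
This is the distance over which waves propagate, and $kL\ge1$.

For the $P1$ coarse space on a uniform triangulation, define
\begin{equation}\label{eq:mstar}
m_*:=L\min\{k(kH)^r,\,1/\rho\},\qquad
r:=\begin{cases}4&\text{if the triangles are equilateral,}\\
2&\text{otherwise.}\end{cases}
\end{equation}
Theorem \ref{thm:lower} gives, for each $\beta\in(0,1)$, one solution of
\eqref{eq:bvp} for which the relative $L^2$ error of every method stays above
$1-\beta$ during $cm_*$ steps. Theorem \ref{thm:upper} gives a linear method that
reaches any fixed tolerance in $O((1+m_*)\log^4k)$ steps. It assumes a stable
$P1$ discretisation on a uniform refinement of the coarse mesh with $kh\le1$, and
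a convex domain, which must be an equilateral triangle when $r=4$. We draw three
conclusions about this class of methods.

\begin{enumerate}
\item \emph{At a fixed coarse resolution, shifts gain at most a constant factor.}
If $\rho\sim H\sim k^{-1}$, then $m_*\sim\min\{k,k^2/\eps\}$, a count that is
attained without any coarse solves. In this regime the lower bound holds for
every fixed periodic coarse stencil, for example for elements of any fixed
degree. Bounded iteration counts therefore require $\eps\sim k^2$, the case covered
by \cite{GSV}. For $\eps=0$ and $n\sim k^3$, the fine-grid matrix-vector products
of a Krylov method alone cost at least $cn^{4/3}$ operations.

\item \emph{The exponent $3$ in \eqref{eq:gsv} cannot be lowered below $1/r$.}
If $\rho\sim H\le k^{-1}$ and $\eps\ge k$, bounded counts require
$kH\lesssim(\eps/k^2)^{1/r}$. Under this condition the method of Theorem
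\ref{thm:upper} needs $O(\log^4k)$ steps.

\item \emph{A real part in the shift changes the exponent only on equilateral
meshes.} Let $\eps=0$ and $\rho\sim H\le3/k$. If all shifts satisfy
$\Re\zeta\le k^2$, as those in \cite{GSV} do, then on every uniform triangulation
every plane wave needs $ck^3H^2$ steps (Theorem \ref{thm:plane}). With a suitable
real part, the count on an equilateral triangle with an equilateral mesh drops to
$O((1+k^5H^4)\log^4k)$. A coarse space of dimension $k^{5/2}$ then does the work
of one of dimension $k^3$.
\end{enumerate}

The lower bounds do not cover irregular decompositions or inexact coarse solves.
In particular they apply to the outer iteration of \cite[\S6]{GSV} with exact
coarse solves, and not to its variant with a loose inner tolerance. The upper
bounds use a nested iteration designed to prove sharpness. They are not bounds
for GMRES with a single Schwarz preconditioner.

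\subsection{How the results are proved}

A plane wave of wavenumber $k$ is an eigenfunction of the coarse discrete
Laplacian. As its direction turns, the eigenvalue sweeps an interval of length
about $k^2(kH)^r$. Over a distance $L$, one coarse solve reproduces the phase only
for eigenvalues within about $k/L$ of $\zeta$. The ratio of these lengths is
$kL(kH)^r$.

To turn this count into a proof, we show that any iterate is annihilated, away
from the sources and the boundary, by the product of the coarse stencils used so
far (Lemma \ref{lem:annihilate}). We then construct a multiple of this product
that has small support, has norm at most one, and nearly preserves the exact
solution. The argument uses no information about the boundary, the spectrum of
the preconditioned matrix, or the size of the coefficients in the iteration. For
the upper bounds we compare a shifted coarse matrix with the exact Schur
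complement, in a norm that is weak on nearly resonant modes.

\subsection{Related work}

Complex shifted preconditioners were introduced in \cite{EVO}. The size of a
fixed imaginary shift is studied in \cite{GGS} for exact inversion, and in
\cite{CV,CG,DKW} for multigrid. In particular, Cocquet and Gander \cite{CG} show
that certain multigrid solvers need a shift of order $k^2$. Flexible Krylov
methods with varying shifts are used in \cite{SBK}. It is well known that
one-level methods need at least order $1/\Hsub$ iterations. Our lower bounds
differ in allowing global solves.

Two-level theory with polynomial coarse spaces has been extended to $\eps=0$ in
\cite{GaS,GrS}, for quasi-optimal coarse spaces. The closest result to ours is
that of Galkowski, Spence and Tournier \cite{GST}. For smooth nontrapping
problems with an absorbing layer and elements of degree $p$, they prove that a
hybrid Schwarz method converges in $O(\log k)$ iterations if $k(kH)^{2p}$ is small,
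and they give numerical evidence that this condition is necessary. For $p=1$, and
in our more special setting, we prove that no shift removes it on non-equilateral
meshes, find the optimal count beyond it, and replace it by a condition on
$k(kH)^4$ in the equilateral case.

Matching the coarse and fine dispersion relations is an established design
principle \cite{EG,SAB,Sto}. Yovel and Treister \cite{YT} optimise a real coarse
shift, and note that one shift cannot correct all directions. The near isotropy
of equilateral meshes is classical \cite{MB}. Babu\v ska and Sauter \cite{BS}
proved that pollution cannot be removed from compact-stencil discretisations in
two dimensions. Theorem \ref{thm:lower}(i) rests on the same kind of obstruction,
and measures how many solves are needed to overcome it.

\section{Variational formulation}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of
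$L^2(\Omega)$, and add a subscript for $L^2(\Gamma)$. Set
\[
(v,w)_{1,k}=(\nabla v,\nabla w)+k^2(v,w),\qquad
a_\eps(v,w)=(\nabla v,\nabla w)-(k^2+\ri\eps)(v,w)-\ri k(v,w)_\Gamma .
\]
Let $\cV^h$ be a Lagrange finite-element space on a mesh of diameter $h$. We
identify $v\in\cV^h$ with its nodal vector $\bv$. The Galerkin solution $u_h$ of
\eqref{eq:bvp} satisfies $A_\eps\bu=\bff$, where $A_\eps$ is the complex symmetric
matrix of $a_\eps$. The mass matrix is $M$, the matrix of $(\cdot,\cdot)_{1,k}$ is
$D_k$, and $\|\bv\|_B^2=\bv^*B\bv$ for positive definite $B$.

The constants $c$, $C$ and those hidden in $\lesssim$ and $\sim$ are independent of
$k,\eps,h,H,\rho$, of the number of steps and of the shifts. The form $a_\eps$ is
bounded, and $a_{k^2}$ is coercive, uniformly in $\|\cdot\|_{1,k}$
\cite[Lemmas 2.1 and 2.4]{GSV}. We also use the trace inequality
\begin{equation}\label{eq:trace}
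\|v\|_\Gamma^2\lesssim\|v\|\,\|v\|_{1,k}.
\end{equation}
The rest of this section is needed only in \S\ref{sec:upper}.

\begin{assumption}[Stability]\label{ass:stable}
$kh\le1$ and $\|A_\eps^{-1}M\|_M\lesssim L/k$.
\end{assumption}

For $\eps\ge k$ the second inequality is automatic, because
$-\Im a_\eps(v,v)\ge\eps\|v\|^2$. For $\eps=0$ it is known to hold for $P1$ elements
on quasi-uniform meshes of convex polygons when $k^3h^2$ is small \cite{Wu}.

\begin{lemma}\label{lem:stable}
Let Assumption \ref{ass:stable} hold.
\begin{itemize}
\item[(i)] $\|A_\eps^{-1}\bff\|_{D_k}\lesssim kL\|\bff\|_{D_k^{-1}}$ for all $\bff$.
\item[(ii)] If $\Omega$ is convex, $\cV^h$ is the $P1$ space on a uniform mesh, and
$\|u\|_{H^2(\Omega)}\lesssim k^2\|u\|$, then
$\|u-u_h\|_{1,k}\lesssim\big(kh+kL(kh)^2\big)k\|u\|$.
\end{itemize}
\end{lemma}

\begin{proof}
With $B=A_{k^2}^{-1}$ and $\mu=\ri(\eps-k^2)$ we have
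$A_\eps^{-1}=B+\mu BMB+\mu^2BMA_\eps^{-1}MB$. Coercivity of $a_{k^2}$ and
$k\|v\|\le\|v\|_{1,k}$ give (i).

For (ii), let $\tilde u\in\cV^h$ be the Galerkin projection of $u$ with respect to
$a_{k^2}$. C\'ea's lemma gives $\|u-\tilde u\|_{1,k}\lesssim k^2h\|u\|$. Duality gives
$\|u-\tilde u\|\lesssim h\|u-\tilde u\|_{1,k}$
\cite[Theorem 4.7 and Lemma 4.10, with $\eps=k^2$]{GSV}. Now apply (i) to
$a_\eps(u_h-\tilde u,w)=-\mu(u-\tilde u,w)$, $w\in\cV^h$.
\end{proof}

\section{Domain decomposition with variable shifts}

\subsection{The class of methods}

Fix a lattice $\cG\subset\R^2$, with dual
$\cG^*=\{\eta:\eta\cdot a\in2\pi\mathbb Z\text{ for all }a\in\cG\}$. A
\emph{trigonometric polynomial} is a finite sum
$p(\xi)=\sum_{a\in\cG}p_ae^{\ri a\cdot\xi}$. We put
\[
\deg p=\max\{|a|:p_a\ne0\},\qquad (p(T)v)(x)=\sum_ap_av(x+Ha).
\]
On $L^2(\R^2)$, $p(T)$ is the Fourier multiplier $p(H\xi)$. It also acts on vectors
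indexed by any $H\cG$-periodic family of nodes. Vectors are extended by zero
outside $\overline\Omega$. For an open set $U$ let
$U_t=\{x\in U:\dist(x,\partial U)>t\}$.

From now on $h\le H\le\rho/2$, and the fine mesh is the restriction to $\Omega$ of
an $H\cG$-periodic mesh of the plane. The coarse unknowns are attached to those
nodes of an $H\cG$-periodic family that lie in $\overline\Omega$, with a fixed
number of unknowns per cell.

A matrix with rows and columns indexed by fine or coarse nodes is \emph{local} if
its rows at the nodes in $\Omega_\rho$ are rows of an infinite matrix that commutes
with translations by $H\cG$ and couples only nodes at distance at most $\rho$. Its
other rows are arbitrary.

We assume that the restriction $R_0$, the prolongation $R_0^T$, and the coarse
stiffness and mass matrices $S_0$ and $M_0$ are local. We also assume that the
infinite versions of $S_0$ and $M_0$, acting on unknowns grouped by cells, are
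$\sS(T)$ and $H^2\sM(T)$. Here $\sS$ and $\sM$ are fixed trigonometric polynomials
with Hermitian matrix values, $\sS(\xi)\ge0$ and $\sM(\xi)>0$. We call
$(\sS,\sM)$ the \emph{coarse stencil}. Constants may depend on it and on $\Omega$.

The function $\det(\sS(\xi)-y\sM(\xi))$ is a polynomial in $y$ whose coefficients
are trigonometric polynomials. Call $y_0$ \emph{degenerate} if this function
vanishes for all $\xi$ at $y=y_0$. The stencil $\sS-y_0\sM$ then has finitely
supported null vectors, and so cannot be used for a coarse solve. Dividing out the
finitely many factors $y_0-y$ that arise in this way, we obtain
\begin{equation}\label{eq:d}
\sd(\xi,y)=\det\sM(\xi)\prod_{b=1}^{b_0}\big(\lambda_b(\xi)-y\big),\qquad
0\le\lambda_1(\xi)\le\dots\le\lambda_{b_0}(\xi)<\Lambda,
\end{equation}
with a constant $\Lambda$. For every $y\in\C$, $\sd(\cdot,y)$ is a nonzero
trigonometric polynomial of bounded degree.

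\begin{definition}\label{def:step}
Let $\cK_0=\operatorname{span}\{\bff\}$. At step $j\ge1$ choose $\by_j\in\cK_{j-1}$,
a number $\zeta_j\in\C$ with $H^2\zeta_j$ not degenerate, and a coarse vector $\bw_j$
such that
\begin{equation}\label{eq:coarse}
(S_0-\zeta_jM_0)\bw_j=R_0\by_j\qquad\text{at the coarse nodes in }\Omega_\rho .
\end{equation}
Let $\cK_j$ be the span of $R_0^T\bw_j$ and of all $Y\bv$ with $Y$ local and
$\bv\in\cK_{j-1}$. An \emph{$m$-step iterate}, $m\ge1$, is any $v\in\cV^h$ with
$\bv\in\cK_m$ for some such choices.
\end{definition}

\begin{remark}\label{rem:class}
Products with $A_\eps$ are local. For a periodic family of subdomains of diameter
at most $\rho$, so are the one-level additive, averaged and restricted Schwarz
operators, with periodic weights, any absorption, and Dirichlet or impedance
conditions. Equation \eqref{eq:coarse} permits any boundary condition in the
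coarse problem. For such decompositions, one iteration with any of the
preconditioners AS, AVE, RAS, HRAS or ImpHRAS of \cite[\S6]{GSV} therefore takes a
bounded number of steps. This holds for left or right preconditioning and for
standard, weighted or flexible GMRES started from zero, even if the preconditioner
changes at every iteration.
\end{remark}

\subsection{Piecewise-linear coarse spaces}

Let $e_1,e_2,e_3$, with $e_1+e_2+e_3=0$, be the edge vectors of a fixed triangle of
diameter one, and let $\cG$ be the lattice they generate. The \emph{uniform mesh}
of diameter $H$ has vertices $H\cG$ and edges $He_i$. Put $t_i=e_i\cdot\xi$. After
division by the area of a cell of $\cG$, which plays no role, the $P1$ stencil is
\begin{equation}\label{eq:P1}
\sS(\xi)=\sum_{i=1}^32w_i(1-\cos t_i),\qquad
\sM(\xi)=\frac12+\frac16\sum_{i=1}^3\cos t_i\in\Big[\frac14,1\Big].
\end{equation}
The weights $w_i$ are determined by $\sum_iw_it_i^2=|\xi|^2$. There are no
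degenerate values, $\sd=\sS-y\sM$, and the only band is $\lambda=\sS/\sM$. We write
$\omega(t)=(\cos t,\sin t)$.

\begin{lemma}[Dispersion]\label{lem:disp}
For the stencil \eqref{eq:P1} the following hold.
\begin{itemize}
\item[(i)] With $r$ as in \eqref{eq:mstar}, there is a nonzero real trigonometric
polynomial $\varphi$ of one variable such that
$\partial_t\lambda(\kappa\omega(t))=\kappa^{r+2}(\varphi(t)+O(\kappa^2))$ as
$\kappa\to0$, uniformly in $t$.
\item[(ii)] In the equilateral case, $\lambda(\xi)=|\xi|^2+|\xi|^4/16+O(|\xi|^6)$.
\item[(iii)] $\lambda(\xi)\ge\dist(\xi,\cG^*)^2$ for all $\xi$, and
$\lambda(\xi)-|\xi|^2\gtrsim|\xi|^4$ for $|\xi|\le3$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q=\sum_it_i^2$ and $\varpi=t_1t_2t_3$. Since $\sum_it_i=0$, we have
$t_i^3=\frac q2t_i+\varpi$. Expanding \eqref{eq:P1} gives
\[
\lambda=|\xi|^2+\frac1{12}\Big(q|\xi|^2-\sum_iw_it_i^4\Big)+O(|\xi|^6)
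=|\xi|^2+\frac{q|\xi|^2}{24}-\frac\varpi{12}\sum_iw_it_i+O(|\xi|^6).
\]
Suppose that the quartic term is radial. Then $|\xi|^2$ divides
$\varpi\sum_iw_it_i$, which is a product of real linear forms. Hence
$\sum_iw_it_i\equiv0$, that is, $w_1=w_2=w_3$. The map
$\xi\mapsto\sqrt{w_1}(t_1,t_2,t_3)$ is then an isometry onto the plane
$\sum_it_i=0$, so $|e_1|=|e_2|=|e_3|$. As $\lambda$ is even and analytic, this proves
(i) for non-equilateral triangles.

In the equilateral case $w_i=2/3$ and $q=\frac32|\xi|^2$, which gives (ii). Also
$\sum_it_i^4=q^2/2$ and $\sum_it_i^6=q^3/4+3\varpi^2$. The sextic term of $\lambda$ is
therefore $\varpi^2/180$ plus a radial function. It is not radial, and (i) follows.

For (iii), let $\Phi$ be the $P1$ interpolant of $e^{\ri\xi\cdot x}$ on the mesh with
$H=1$, and expand $\Phi=\sum_{\eta\in\cG^*}c_\eta e^{\ri(\xi+\eta)\cdot x}$. The cell
averages of $|\nabla\Phi|^2$ and $|\Phi|^2$ are $\sS(\xi)$ and $\sM(\xi)$. Thus
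$\lambda(\xi)$ is the mean of the numbers $|\xi+\eta|^2$ with weights $|c_\eta|^2$,
which proves the first claim.

If $|\xi|\le3$ and $\eta\ne0$, then $|\eta|\ge2\pi$, so $|\xi+\eta|^2\ge|\xi|^2+1$. On
one triangle, the $L^2$ distance from $e^{\ri\xi\cdot x}$ to the affine functions is
$\gtrsim|\xi|^2$, by Taylor's formula for small $\xi$ and by compactness otherwise.
The cell average of $|\Phi-c_0e^{\ri\xi\cdot x}|^2$ therefore satisfies
$\sum_{\eta\ne0}|c_\eta|^2\gtrsim|c_0|^2|\xi|^4$. This proves the second claim.
\end{proof}

\section{Lower bounds}

\subsection{An equation satisfied by every iterate}

\begin{lemma}\label{lem:annihilate}
Let $f=0$ in an open set $U\subset\Omega$. Let $v$ be an $m$-step iterate, and put
$p=\prod_{j=1}^m\sd(\cdot,H^2\zeta_j)$. If $Q$ is a trigonometric polynomial and
$\Psi=Qp$ satisfies $|\Psi|\le1$ on $\R^2$, then
\begin{equation}\label{eq:test}
\|u-v\|\ge\|\Psi(T)u\|_{L^2(U_t)}\qquad\text{for }t\ge Cm\rho+H\deg Q .
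\end{equation}
\end{lemma}

\begin{proof}
Let $p_j$ be the product of the first $j$ factors of $p$, so that
$H\deg p_j\le C_1j\rho$. We use the following observation. If $Y$ is local,
$t\ge C_1j\rho$, and $p_j(T)\by=0$ at the nodes in $U_t$, then $p_j(T)Y\by=0$ at the
nodes in $U_{t+\rho}$. Indeed, at such a node $p_j(T)$ samples $Y\by$ only in
$\Omega_\rho$. There $Y$ agrees with an infinite matrix of range $\rho$ that commutes
with $p_j(T)$.

Put $t_j=C_2(j+1)\rho$ with $C_2$ large. We show by induction that $p_j(T)\bv=0$ in
$U_{t_j}$ for all $\bv\in\cK_j$. For $j=0$ this holds because $\bff$ vanishes in
$U_\rho$. Assume it for $j-1$. If $\bv\in\cK_{j-1}$ and $Y$ is local, then
$p_{j-1}(T)Y\bv=0$ in $U_{t_{j-1}+\rho}$, and hence $p_j(T)Y\bv=0$ in $U_{t_j}$. The
observation with $Y=R_0$, together with \eqref{eq:coarse}, gives
\[
(\sS-H^2\zeta_j\sM)(T)\,p_{j-1}(T)\bw_j=0\qquad\text{in }U_{t_{j-1}+\rho}.
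\]
Apply the adjugate of $\sS-H^2\zeta_j\sM$, which has bounded degree. The determinant
is a nonzero constant times $\sd(\cdot,H^2\zeta_j)$, so $p_j(T)\bw_j=0$ in
$U_{t_j-\rho}$ if $C_2$ is large enough. The observation with $Y=R_0^T$ completes the
induction.

The fine basis is periodic, so the function $p(T)v$ vanishes in $U_{t_m+\rho}$.
Hence $\Psi(T)v=0$ in $U_t$, and in $U_t$ the operator $\Psi(T)$ samples only points
of $\Omega$. Thus $\Psi(T)u=\Psi(T)\big(1_\Omega(u-v)\big)$ in $U_t$, and
\eqref{eq:test} follows from Plancherel's theorem.
\end{proof}

\subsection{Filters with prescribed zeros}

We need a multiple $\Psi$ of $p$ that is close to one at most frequencies, wherever
the shifts lie. The next lemma is a reproducing-kernel construction. For related
results on polynomials with prescribed zeros, which go back to Hal\'asz, see
\cite{Tot}.

\begin{lemma}\label{lem:notch}
Let $y_1,\dots,y_m\in\C$ and let $N>m$ be an integer. There is a nonzero polynomial
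$F$ of degree less than $2N$, divisible by $\prod_j(y-y_j)$, such that $0\le F\le1$
on $[0,\Lambda]$ and
\begin{equation}\label{eq:notch}
\int_0^\pi\Big(1-F\big(\Lambda\sin^2(\vartheta/2)\big)\Big)\,d\vartheta\le\frac{2\pi m}N .
\end{equation}
\end{lemma}

\begin{proof}
Write $y(z)=\Lambda(2-z-z^{-1})/4$, so that
$y(e^{\ri\vartheta})=\Lambda\sin^2(\vartheta/2)$. Choose $z_j\ne0$ with $y(z_j)=y_j$.
The polynomials of degree less than $N$ that are divisible by $\prod_j(z-z_j)$ form
a space of dimension $N-m$. Let $(q_i)$ be a basis of it that is orthonormal for
normalised arc length on $|z|=1$, and define the Laurent polynomial
\[
K(z)=\frac1N\sum_{i=1}^{N-m}q_i(z)\,\overline{q_i(1/\bar z)} .
\]
Evaluation at a point of the unit circle is a functional of norm $\sqrt N$ on the
polynomials of degree less than $N$. By Bessel's inequality, $0\le K\le1$ on the
circle. The mean of $K$ there is $1-m/N$.

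The product $K(z)K(1/z)$ is invariant under $z\mapsto1/z$, so it equals $F(y(z))$ for
a polynomial $F$ of degree at most $2N-2$. It is divisible by
$\prod_j(z-z_j)(z^{-1}-z_j)$, which is a nonzero constant times $\prod_j(y(z)-y_j)$.
The quotient is again invariant, and so is a polynomial in $y$. Finally,
\eqref{eq:notch} follows from $1-K(z)K(1/z)\le(1-K(z))+(1-K(1/z))$ on the circle.
\end{proof}

\begin{lemma}\label{lem:filter}
Let $F$ be given by Lemma \ref{lem:notch} with $y_j=H^2\zeta_j$, let $p$ be as in
Lemma \ref{lem:annihilate}, and let $0<\gamma<1$. There is a trigonometric polynomial
$Q$ with $\deg Q\le C_\gamma N$ such that $\Psi=Qp$ satisfies
\[
0\le\Psi\le1,\qquad 1-\Psi(\xi)\le\gamma+\sum_{b=1}^{b_0}\big(1-F(\lambda_b(\xi))\big).
\]
\end{lemma}

\begin{proof}
Extend the list $y_1,\dots,y_m$ to the list $y_1,\dots,y_\nu$ of all zeros of $F$,
where $\nu<2N$. Put $\mu=\det\sM/\max\det\sM$ and $\mu_0=\min\mu>0$. By \eqref{eq:d},
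$\mu^\nu\prod_bF(\lambda_b)$ is a constant times $\prod_{i\le\nu}\sd(\cdot,y_i)$. With
$l_0=\lceil\nu/(\gamma\mu_0)\rceil$, the function
\[
\Psi=\bigg[\mu^\nu\sum_{l=0}^{l_0}\binom{\nu+l-1}{l}(1-\mu)^l\bigg]\prod_bF(\lambda_b)
\]
therefore has the form $Qp$ with $\deg Q\le C_\gamma N$. The bracket is the
probability that a negative binomial variable of mean $\nu(1-\mu)/\mu\le\nu/\mu_0$
does not exceed $l_0$. By Markov's inequality it lies in $[1-\gamma,1]$. The other
factors lie in $[0,1]$, and the result follows.
\end{proof}

\subsection{Anisotropy of the coarse stencil}

Define $\vartheta_b(\xi)\in[0,\pi]$ by $\lambda_b=\Lambda\sin^2(\vartheta_b/2)$. To use
\eqref{eq:notch}, we show that the values of $\vartheta_b$ along a circle cannot
concentrate.

\begin{lemma}\label{lem:circle}
A nonzero trigonometric polynomial has only finitely many zeros on each circle
$|\xi|=\kappa>0$.
\end{lemma}

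\begin{proof}
Regard $a\in\cG$ as a complex number and put $z=e^{\ri t}$. Then
\[
p(\kappa\omega(t))=\sum_ap_a\exp\big(\tfrac{\ri\kappa}2(\bar az+a/z)\big).
\]
If there are infinitely many zeros, this sum vanishes for all $z\in\C\setminus\{0\}$.
The case of constant $p$ is trivial. Otherwise choose $a$ of largest modulus with
$p_a\ne0$, and let $z\to\infty$ along the ray $\ri\bar az>0$. The term with index $a$
grows exponentially faster than all others, a contradiction.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $\gamma,\kappa_1>0$. There is $C$ such that, for all $b$, all $\kappa\ge\kappa_1$ and
all continuous $\psi:[0,\pi]\to[0,1]$,
\begin{equation}\label{eq:spread}
\int_0^{2\pi}\psi\big(\vartheta_b(\kappa\omega(t))\big)\,dt\le\gamma+C\int_0^\pi\psi .
\end{equation}
For the stencil \eqref{eq:P1}, \eqref{eq:spread} holds for all $\kappa>0$ with $C$
replaced by $C_\gamma\min\{1,\kappa\}^{-r-1}$.
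\end{lemma}

\begin{proof}
Let $\mathbb T=\R^2/\cG^*$. Let $\nu$ be the largest number of distinct values among
$\lambda_1(\xi),\dots,\lambda_{b_0}(\xi)$, and let $O\subset\mathbb T$ be the open set on
which it is attained. On $O$ the multiplicities are locally constant, so each
$\lambda_b$ is real analytic there. The complement of $O$ is the zero set of
\[
\sum_{|I|=\nu}\ \prod_{i,j\in I,\ i<j}(\lambda_i-\lambda_j)^2 .
\]
This function is a symmetric polynomial in the $\lambda_i$, and so is a nonzero
trigonometric polynomial divided by a power of $\det\sM$. Thus $O$ has full measure
and, by Lemma \ref{lem:circle}, contains all but finitely many points of each circle
$|\xi|=\kappa$. Lemma \ref{lem:circle} applied to $\sd(\cdot,y)$ shows that $\lambda_b$
is not constant on any arc of such a circle, and hence not on any open set.

Consider the closed set
\[
Z=\{(\xi,t)\in\mathbb T\times(\R/2\pi\mathbb Z):\ \xi\notin O\ \text{ or }\
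\omega'(t)\cdot\nabla\lambda_b(\xi)=0\}.
\]
Let $\mu_\kappa$ be the image of $dt$ under $t\mapsto(\kappa\omega(t),t)$, and let
$\mu_\infty$ be the uniform measure of mass $2\pi$. By analyticity and the previous
paragraph, $\mu_\kappa(Z)=0$ for all $\kappa\in[\kappa_1,\infty]$. The map
$\kappa\mapsto\mu_\kappa$ is weakly continuous on this compact interval. At infinity
this follows from the decay of Bessel functions, since
$|\int_0^{2\pi}e^{\ri\kappa a\cdot\omega(t)+\ri lt}dt|=2\pi|J_l(\kappa|a|)|$. By Dini's
theorem, $\int\max\{0,1-\dist(\cdot,Z)/s\}\,d\mu_\kappa\to0$ uniformly in $\kappa$ as
$s\downarrow0$. We can therefore fix $s>0$ such that
$\mu_\kappa\{\dist(\cdot,Z)\le2s\}\le\gamma$ for all $\kappa\ge\kappa_1$.

Divide $[0,2\pi]$ into $O((1+\kappa)/s)$ intervals of length at most $s/(1+\kappa)$. The
intervals whose images lie within distance $2s$ of $Z$ contribute at most $\gamma$ to
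\eqref{eq:spread}. The image of any other interval stays at distance at least $s$
from $Z$, so by compactness $|\partial_t\lambda_b(\kappa\omega(t))|\ge c\kappa$ on it. Since
\begin{equation}\label{eq:dtheta}
d\vartheta/d\lambda=\big(\lambda(\Lambda-\lambda)\big)^{-1/2}\ge2/\Lambda,
\end{equation}
a change of variable bounds its contribution by $C\kappa^{-1}\int\psi$. Summing proves
\eqref{eq:spread}.

For \eqref{eq:P1}, remove from $[0,2\pi]$ intervals of total length $\gamma$ around the
finitely many zeros of the function $\varphi$ in Lemma \ref{lem:disp}(i). That lemma,
\eqref{eq:dtheta} and $\lambda\lesssim\kappa^2$ give
$|\partial_t\vartheta|\ge c_\gamma\kappa^{r+1}$ on the remaining intervals, for
$\kappa\le\kappa_\gamma$. Change variables as before. For $\kappa\ge\kappa_\gamma$ use the
first part.
\end{proof}

\subsection{The main lower bounds}

\begin{theorem}[Arbitrary shifts]\label{thm:lower}
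Let $0<\beta<1$ and $\kappa_1>0$. For each $k$ and $\eps$ there is a nonzero
$u\in C_c^\infty(\Omega)$, depending only on $\Omega,\beta,k,\eps$, with the following
property. For the data in \eqref{eq:bvp} that have $u$ as solution, every $m$-step
iterate $v$ in the sense of Definition \ref{def:step} satisfies
\[
\|u-v\|\ge(1-\beta)\|u\|
\]
in each of these two cases:
\begin{itemize}
\item[(i)] the coarse stencil is arbitrary, $kH\ge\kappa_1$, and $1\le m\le cL/\rho$;
\item[(ii)] the coarse stencil is \eqref{eq:P1}, and $1\le m\le cm_*$.
\end{itemize}
The constant $c>0$ depends only on $\Omega$, $\beta$, the stencil and, in (i), $\kappa_1$.
\end{theorem}

\begin{proof}
In both cases $1\le m\lesssim ckL$, because $\rho\ge H$. By taking $c$ small we may
assume that $kL$ is as large as we wish.

\emph{The solution.} Choose the origin and $\ell_0\le1$ so that
$\{|x|\le\ell_0\}\subset\Omega$, and put $\ell=\ell_0L$. Let $z=\sqrt{k^2+\ri\eps}$ with
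$\Re z\ge k$. Then $|z|\sim k$ and $0\le\ell\,\Im z\le1/2$. For $0<\alpha\le1/4$ let
$0\le\chi\le1$ be smooth, equal to $1$ on $[0,1-\alpha]$ and to $0$ on $[1,\infty)$. Set
\[
u(x)=\chi(|x|/\ell)\,J_0(z|x|).
\]
Then $g=0$, and $f=0$ in $U=\{|x|<(1-\alpha)\ell\}$.

For $\Re w>0$ and $|\Im w|\le1$ we have $|J_0(w)|+|J_0'(w)|\lesssim|w|^{-1/2}$ and, for
large $|w|$, $J_0(w)=(2/\pi w)^{1/2}(\cos(w-\pi/4)+O(|w|^{-1}))$. It follows that
$\|u\|^2\sim\ell/k$, and that the part of $\|u\|^2$ outside
$U'=\{|x|<(1-3\alpha)\ell\}$ is $\lesssim\alpha\ell/k$, with constants independent of
$\alpha$. Fix $\alpha$ so that $\|u\|_{L^2(U')}\ge(1-\beta/2)\|u\|$. The same bounds, the
product rule and $\eps\le k/L$ give
\begin{equation}\label{eq:quasi}
\|(\Delta+k^2)u\|\lesssim(k/L)\|u\| .
\end{equation}
The frequencies $|\xi|\le k/2$ therefore carry a fraction $O((kL)^{-2})$ of $\|u\|^2$.

\emph{The filter.} Let $\gamma>0$. Take $\Psi=Qp$ from Lemma \ref{lem:filter} with
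$N=\lfloor\alpha\ell/(C_\gamma H)\rfloor$, so that $H\deg Q\le\alpha\ell$. Since
$m\le cL/\rho$, for small $c$ we have $N>m$, and the term $Cm\rho$ in \eqref{eq:test} is
at most $\alpha\ell$. Lemma \ref{lem:annihilate} gives
\begin{equation}\label{eq:almost}
\|u-v\|\ge\|\Psi(T)u\|_{L^2(U')}\ge(1-\beta/2)\|u\|-\|u-\Psi(T)u\|_{L^2(\R^2)} .
\end{equation}
The Fourier transform of $u$ is radial, and $(1-\Psi)^2\le1-\Psi$. Integrating in polar
coordinates, we find
\[
\frac{\|u-\Psi(T)u\|^2_{L^2(\R^2)}}{\|u\|^2}\le\frac C{(kL)^2}
+\sup_{\kappa\ge kH/2}\frac1{2\pi}\int_0^{2\pi}\big(1-\Psi(\kappa\omega(t))\big)\,dt .
\]
Apply Lemma \ref{lem:filter}, Lemma \ref{lem:spread} with
$\psi(\vartheta)=1-F(\Lambda\sin^2(\vartheta/2))$, and \eqref{eq:notch}. The supremum is
at most
\[
(b_0+1)\gamma+C'_\gamma\frac{mH}{L}\ \text{ in case (i)},\qquad
2\gamma+C'_\gamma\frac{mH}{L\min\{1,kH\}^{r+1}}\ \text{ in case (ii)}.
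\]
By the hypothesis on $m$, each of these two fractions is at most $c$. Choosing first
$\gamma$ and then $c$ small makes the last norm in \eqref{eq:almost} at most
$\beta\|u\|/2$.
\end{proof}

\begin{remark}
The proof takes place in one disc on which the coefficients are constant. The
theorem therefore also holds in the presence of scatterers, absorbing layers or
other boundary conditions outside that disc.
\end{remark}

The solution above contains waves in all directions. If the shifts cannot increase
the real part of $k^2$, then one plane wave, the test problem of
\cite[Experiment 2]{GSV}, is already enough.

\begin{theorem}[Plane waves]\label{thm:plane}
Let the coarse stencil be \eqref{eq:P1}, equilateral or not, and let $\eps=0$ and
$kH\le3$. Let the solution of \eqref{eq:bvp} be $u(x)=e^{\ri k\omega\cdot x}$, where
$|\omega|=1$. Every $m$-step iterate $v$ whose shifts satisfy $\Re\zeta_j\le k^2$ obeys
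\[
\frac{\|u-v\|^2}{\|u\|^2}\ge1-Cm\Big(\rho+\frac1{k^3H^2}\Big).
\]
\end{theorem}

\begin{proof}
Put $\kappa=kH$, $\xi_*=\kappa\omega$, $\lambda_*=\lambda(\xi_*)$ and $y_j=H^2\zeta_j$. Lemma
\ref{lem:disp}(iii) gives $|\lambda_*-y_j|\gtrsim\kappa^4$. Define
$q_j(\xi)=\sd(\xi,y_j)/\sd(\xi_*,y_j)$, so that
\[
q_j(\xi)-1=\frac{\sd(\xi,\lambda_*)}{(\lambda_*-y_j)\sM(\xi_*)}
+\frac{\sM(\xi)-\sM(\xi_*)}{\sM(\xi_*)} .
\]
The function $\sd(\cdot,\lambda_*)$ is even, has bounded second derivatives, and
vanishes at $\xi_*$. With $s=\dist(\xi-\xi_*,\cG^*)$ it is therefore $O(\kappa s+s^2)$.
Writing $\tau=s/\kappa^3$, we obtain $|1-q_j|\lesssim\tau+\tau^2$, and hence
\[
|q_j(2-q_j)|=|1-(1-q_j)^2|\le(1+C_1\tau^2)^2 .
\]

For $N\ge2$ and $|t|\le\pi$, the normalised Fej\'er kernel
$\phi_N(t)=|N^{-1}\sum_{l=0}^{N-1}e^{\ri lt}|^2$ satisfies
$\phi_N(t)\le(1+cN^2t^2)^{-1}$. For $N|t|\ge2\pi$ this follows from
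$\phi_N\le\pi^2/(Nt)^2$. For $N|t|\le2\pi$ it follows from
$1-\phi_N=2N^{-2}\sum_{l,l'}\sin^2((l-l')t/2)$, on keeping the terms with
$|l-l'|\le N/2$. Consequently
\[
\phi(\xi):=\phi_N\big(e_1\cdot(\xi-\xi_*)\big)\,\phi_N\big(e_2\cdot(\xi-\xi_*)\big)
\le(1+C_1\tau^2)^{-1}
\]
if $N=\lceil C_2\kappa^{-3}\rceil$ with $C_2$ large.

Now $\Psi=\prod_{j=1}^m\big(q_j(2-q_j)\phi^2\big)$ satisfies $|\Psi|\le1$ and
$\Psi(\xi_*)=1$, so $\Psi(T)u=u$. It has the form $Qp$ with
$H\deg Q\lesssim mH\kappa^{-3}=m/(k^3H^2)$. Apply Lemma \ref{lem:annihilate} with
$U=\Omega$, and use $|\Omega\setminus\Omega_t|\lesssim t$.
\end{proof}

\section{Methods that attain the bounds}\label{sec:upper}

In this section $\Omega$ is convex and is a union of triangles of the uniform mesh
of diameter $H$. The fine mesh is the uniform mesh of diameter $h$ on the same
lattice $\cG$, with $H/h$ an integer. The spaces $\cV_0\subset\cV^h$ are the $P1$
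spaces, and $R_0^T$ is the inclusion. We treat two cases together:
\begin{itemize}
\item[(A)] the triangles have any fixed shape; we put $r=2$ and $\delta=0$;
\item[(B)] $\Omega$ and the elements are equilateral triangles; we put $r=4$ and
$\delta=k^4(H^2-h^2)/16$.
\end{itemize}

\subsection{The shifted coarse problem and the Schur complement}

Until Theorem \ref{thm:upper}, assume that $\kappa:=kH\le\kappa_0$. Put
\[
\sigma=\max\{C_*\kappa^r,\ \eps/k^2,\ 1/k\},\qquad
\theta=\kappa^{r/2}\sigma^{-1/2}+\kappa^{1/2}\le C_*^{-1/2}+\kappa_0^{1/2}.
\]
We shall fix $C_*\ge1$ large and then $\kappa_0\le C_*^{-1/2}$ small, so that $\sigma\le1$
and $\theta$ is small. Constants in this subsection do not depend on these choices.

Let $a'=a_{\sigma k^2}$, with matrix $A'$. On $\cV_0$ let
$\tilde a(v,w)=a'(v,w)-\delta(v,w)$, with matrix $\tilde A_0$. A solve with $\tilde A_0$
is a coarse solve \eqref{eq:coarse} with
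\[
\zeta=k^2+\delta+\ri\sigma k^2 .
\]
For $v\in\cV_0$ define
\[
[v]=\sup_{0\ne w\in\cV_0}\frac{|(\nabla v,\nabla w)-(k^2+\delta)(v,w)|}{\|w\|_{1,k}},
\qquad \tn v^2=[v]^2+\sigma k^2\|v\|^2+k\|v\|_\Gamma^2 .
\]

\begin{lemma}\label{lem:infsup}
For all $v\in\cV_0$,
\[
\sigma^{1/2}\|v\|_{1,k}\lesssim\tn v\lesssim\|v\|_{1,k}\qquad\text{and}\qquad
\tn v\lesssim\sup_{0\ne w\in\cV_0}\frac{|\tilde a(v,w)|}{\tn w}.
\]
\end{lemma}

\begin{proof}
Taking $w=v$ in the definition of $[v]$ gives $\|v\|_{1,k}\le[v]+3k\|v\|$. Together with
\eqref{eq:trace}, this proves the first two inequalities. Denote the supremum by $s$.
Then
\[
\sigma k^2\|v\|^2+k\|v\|_\Gamma^2=-\Im\tilde a(v,v)\le s\tn v,\qquad
[v]\lesssim s+\sigma k\|v\|+k^{1/2}\|v\|_\Gamma .
\]
Thus $\tn v^2\lesssim s^2+s\tn v$, which proves the last inequality.
\end{proof}

Let $P:\cV^h\to\cV_0$ be the $(\cdot,\cdot)_{1,k}$-orthogonal projection, and let
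$\cW=\ker P$. The Aubin--Nitsche argument for the Neumann problem for $-\Delta+k^2$ on
a convex polygon, followed by \eqref{eq:trace}, gives
\begin{equation}\label{eq:W}
k\|w\|\lesssim\kappa\|w\|_{1,k},\qquad
k^{1/2}\|w\|_\Gamma\lesssim\kappa^{1/2}\|w\|_{1,k},\qquad w\in\cW .
\end{equation}
Hence, for $v\in\cV^h$ and $w\in\cW$,
\begin{equation}\label{eq:Wform}
|a'(v,w)-(v,w)_{1,k}|\lesssim\big(\kappa k\|v\|+\kappa^{1/2}k^{1/2}\|v\|_\Gamma\big)\|w\|_{1,k}.
\end{equation}
The real shift enters through the next lemma.

\begin{lemma}\label{lem:extend}
There is a linear map $E:\cV_0\to\cV^h$, commuting with complex conjugation, such that
$Ev-v\in\cW$ and, for all $v\in\cV_0$,
\begin{align}
|a'(Ev,w)|&\lesssim\theta\,\tn v\,\|w\|_{1,k},&&w\in\cW,\label{eq:Ea}\\
|a'(Ev,Ew)-\tilde a(v,w)|&\lesssim\theta\,\tn v\,\tn w,&&w\in\cV_0.\label{eq:Eb}
\end{align}
\end{lemma}

\begin{proof}
In case (A) take $Ev=v$. Then \eqref{eq:Eb} is trivial and \eqref{eq:Ea} follows from
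\eqref{eq:Wform}. We turn to case (B).

\emph{Fourier modes.} Repeated even reflection in the sides of $\Omega$ preserves both
meshes. It identifies finite-element functions on $\Omega$ with the
reflection-invariant ones on a flat torus made of six copies of $\Omega$. We normalise
integrals over the torus by $1/6$. The projection $P$ is the restriction of the
corresponding projection on the torus, which commutes with the reflections and with
coarse translations.

For a frequency $\xi$ of the torus, let $\Phi^h_\xi$ and $\Phi^H_\xi$ be the nodal
interpolants of $e^{\ri\xi\cdot x}$. Up to repetition, these form orthogonal eigenbases
of the two discrete Laplacians, with eigenvalues $\lambda_h(\xi)=h^{-2}\lambda(h\xi)$ and
$\lambda_H(\xi)=H^{-2}\lambda(H\xi)$. Call a mode \emph{low} if it has a representative
with $|\xi|\le2k$. For small $\kappa$, distinct such $\xi$ give distinct characters of the
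group of coarse translations. By Lemma \ref{lem:disp}(iii), $\lambda_H>4k^2$ on the
coarse modes that are not low.

Let $|\xi|\le2k$. Translation invariance gives $P\Phi^h_\xi=\nu(\xi)\Phi^H_\xi$ for a scalar
$\nu(\xi)$. Interpolation estimates and the Aubin--Nitsche argument on the torus give
\[
\|\Phi^h_\xi-\Phi^H_\xi\|\lesssim\kappa^2,\qquad
\|(I-P)\Phi^h_\xi\|\lesssim H\|\Phi^h_\xi-\Phi^H_\xi\|_{1,k}\lesssim\kappa^2 .
\]
Thus $\nu(\xi)$ and $\mu(\xi):=\|P\Phi^h_\xi\|^2/\|\Phi^h_\xi\|^2$ both equal $1+O(\kappa^2)$.

Put $\tau_H=\lambda_H-k^2-\delta$ and $\tau_h=\lambda_h-k^2$. By Lemma \ref{lem:disp}(ii) and
the choice of $\delta$,
\[
\tau_H-\tau_h=\tfrac1{16}(H^2-h^2)(|\xi|^4-k^4)+O(\kappa^4k^2),\qquad
\tau_H=|\xi|^2-k^2+O(\kappa^2k^2).
\]
Therefore
\begin{equation}\label{eq:match}
|\tau_H-\tau_h|\lesssim\kappa^2|\tau_H|+\kappa^4k^2,\qquad|\xi|\le2k .
\end{equation}

\emph{The map $E$.} Each $v\in\cV_0$ can be written uniquely as $v=Pv_1+v_2$, where $v_1$
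is a combination of low fine modes and $v_2$ is a combination of coarse modes that are
not low. By uniqueness, both parts are reflection invariant and the splitting commutes
with conjugation. Set $Ev=v_1+v_2$, so that $Ev-v=(I-P)v_1\in\cW$.

We let functions of $\xi$ act on $v_1$ as multipliers. The quantity $[v]^2$ weights the
coarse modes by $\tau_H^2/(\lambda_H+k^2)$. Hence
\begin{equation}\label{eq:parts}
k^{-1}\|\tau_Hv_1\|+\sigma^{1/2}k\|v_1\|+\|v_2\|_{1,k}\lesssim\tn v .
\end{equation}

Write $v_1=I_h\phi$, where $I_h$ is nodal interpolation and $\phi$ is a trigonometric sum
with frequencies $|\xi|\le2k$ and $\|\phi\|\sim\|v_1\|$. Then
\[
(I-P)v_1=(I_h-I)\phi+(1-\nu)\phi+(I-I_H)\nu\phi .
\]
By \eqref{eq:trace}, the $L^2(\Gamma)$ norm of any sum with these frequencies is at most
$Ck^{1/2}$ times its $L^2$ norm on the torus. Apply this to the middle term directly.
For the other two, apply it to the second derivatives in the one-dimensional
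interpolation estimate along $\Gamma$. We obtain
\begin{equation}\label{eq:Etrace}
k^{1/2}\|Ev-v\|_\Gamma\lesssim\kappa^2k\|v_1\|\lesssim\theta\tn v .
\end{equation}

\emph{Proof of \eqref{eq:Ea}.} For $w\in\cW$ we have $(v_2,w)_{1,k}=0$, so
\[
a'(Ev,w)=\big((\tau_h-\ri\sigma k^2)v_1,w\big)-(2+\ri\sigma)k^2(v_2,w)-\ri k(Ev,w)_\Gamma .
\]
By \eqref{eq:match}--\eqref{eq:Etrace} and $\kappa^4\le\sigma\le1$, each of
$k^{-1}\|(\tau_h-\ri\sigma k^2)v_1\|$, $k\|v_2\|$ and $k^{1/2}\|Ev\|_\Gamma$ is
$\lesssim\tn v$. Now use \eqref{eq:W}.

\emph{Proof of \eqref{eq:Eb}.} Split $w=Pw_1+w_2$ in the same way. The two parts of the
splitting belong to different characters of the coarse translations, so the volume
terms do not couple them. Hence
\[
a'(Ev,Ew)-\tilde a(v,w)=(\tau_\Delta v_1,w_1)+\delta(v_2,w_2)
-\ri k\big((Ev,Ew)_\Gamma-(v,w)_\Gamma\big),
\]
where $\tau_\Delta=\tau_h-\ri\sigma k^2-\mu(\tau_H-\ri\sigma k^2)$. By \eqref{eq:match},
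$|\tau_\Delta|\lesssim\kappa^2|\tau_H|+(\kappa^4+\kappa^2\sigma)k^2$. By \eqref{eq:parts}, the
first two terms are
\[
\lesssim\big(\kappa^2\sigma^{-1/2}+\kappa^4\sigma^{-1}+\kappa^2\big)\tn v\,\tn w
\lesssim\theta\,\tn v\,\tn w .
\]
The last term obeys the same bound by \eqref{eq:Etrace}.
\end{proof}

Let $G_0$ and $G$ map a load vector to its Galerkin solution in $\cW$ for the forms
$(\cdot,\cdot)_{1,k}$ and $a'$, respectively. By \eqref{eq:Wform}, $a'$ is uniformly
coercive on $\cW$ for small $\kappa$, so $G$ is well defined. The Schur complement of
$A'$ on $\cV_0$ is
\[
\Sigma=R_0(A'-A'GA')R_0^T .
\]

\begin{lemma}\label{lem:contract}
If $C_*$ is large and $\kappa_0$ is small, then
\[
\|G_0(D_k-A')\|_{D_k}\le\tfrac12\qquad\text{and}\qquad
\tn{(I-\tilde A_0^{-1}\Sigma)v}\le\tfrac12\tn v\quad\text{for }v\in\cV_0 .
\]
\end{lemma}

\begin{proof}
The first norm is $O(\kappa^{1/2})$ by \eqref{eq:Wform}. The form with matrix $A'-A'GA'$
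vanishes when either argument lies in $\cW$. Regarding $E$ as a real matrix, we
therefore have
\[
\bw^*\Sigma\bv=a'(Ev,Ew)-(A'E\overline{\bw})^TG(A'E\bv),\qquad v,w\in\cV_0 .
\]
By \eqref{eq:Ea} and coercivity on $\cW$, the last term is $O(\theta^2\tn v\,\tn w)$. With
\eqref{eq:Eb}, this gives $|\bw^*(\tilde A_0-\Sigma)\bv|\lesssim\theta\tn v\,\tn w$. Lemma
\ref{lem:infsup} now yields $\tn{(I-\tilde A_0^{-1}\Sigma)v}\lesssim\theta\tn v$.
\end{proof}

\subsection{Iteration counts}

Fix $C_*$ and $\kappa_0$ as in Lemma \ref{lem:contract}. Say that a matrix has
\emph{cost} $N$ if, for each fixed $s>0$, it is within $k^{-s}$ of a complex symmetric
matrix that can be applied in $O(N)$ steps. The distance is the operator norm from
$\|\cdot\|_{D_k^{-1}}$ to $\|\cdot\|_{D_k}$.

\begin{lemma}\label{lem:cost}
The matrix $(A')^{-1}$ has cost $\log^3k$.
\end{lemma}

\begin{proof}
Take the supports of the coarse hat functions as subdomains. They have diameter at
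most $2H\le\rho$. By classical Schwarz theory, the two-level additive preconditioner
for $D_k$ is spectrally equivalent to $D_k^{-1}$; see \cite[Lemmas 4.1 and 4.2]{GSV} for
the two required bounds in $\|\cdot\|_{1,k}$. Applying it takes one step, with
$\zeta=-k^2$. Damped Richardson iteration shows that $D_k^{-1}$ has cost $\log k$, and
hence so does
\[
G_0=D_k^{-1}-R_0^T(R_0D_kR_0^T)^{-1}R_0 .
\]
By Lemma \ref{lem:contract},
\[
G=\sum_{j\ge0}\big(G_0(D_k-A')\big)^jG_0,\qquad
\Sigma^{-1}=\sum_{j\ge0}(I-\tilde A_0^{-1}\Sigma)^j\tilde A_0^{-1},
\]
and both series converge with ratio $1/2$. Since $\sigma\ge1/k$, Lemma \ref{lem:infsup}
shows that the norms involved are equivalent up to a factor $Ck^{1/2}$. We may thus
truncate each series after $O(\log k)$ terms, and use in it a sufficiently accurate
approximation of $G_0$ or $G$, respectively. The truncated sums are symmetric.

It follows that $G$ has cost $\log^2k$. The partial sums for $R_0^T\Sigma^{-1}R_0\by$ are
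generated by
\[
\bv\leftarrow\bv+R_0^T\tilde A_0^{-1}R_0\big(\by-(A'-A'GA')\bv\big),
\]
so $R_0^T\Sigma^{-1}R_0$ has cost $\log^3k$. Finally, block elimination gives
\[
(A')^{-1}=G+(I-GA')R_0^T\Sigma^{-1}R_0(I-A'G).\qedhere
\]
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
In case (A) or (B), let Assumption \ref{ass:stable} hold and let $0<\beta<1$. For any
value of $kH$ there is a linear method that produces, for all data, an $m$-step iterate
$v$ with $\|u_h-v\|_{1,k}\le\beta\|u_h\|_{1,k}$, where
\[
m\lesssim\min\Big\{1+L/\rho,\ \big(1+kL(kH)^r\big)\log^4k\Big\}.
\]
In case (A) all of its shifts satisfy $\Re\zeta_j\le k^2$.
\end{theorem}

\begin{proof}
\emph{The first bound.} The Euclidean condition number of $D_k$ is $O((kh)^{-2})$.
Chebyshev approximation gives a real polynomial $q$ of degree $O(1/(kh))$ such that
$B=q(D_k)$ satisfies $\frac12D_k^{-1}\le B\le\frac32D_k^{-1}$. By Lemma
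\ref{lem:stable}(i), the singular values of $B^{1/2}A_\eps B^{1/2}$ lie in $[c/(kL),C]$.
Chebyshev iteration for
\[
BA_\eps^*BA_\eps\bu=BA_\eps^*B\bff
\]
therefore reaches the tolerance in $O(kL)$ iterations. This is a linear recurrence with
$O(L/h)$ successive multiplications by the nearest-neighbour matrices $D_k$, $A_\eps$ and
$A_\eps^*$. A product of at most $\lfloor\rho/h\rfloor$ of these matrices is local, so that
many multiplications fit into one step. Hence $O(1+L/\rho)$ steps suffice, with no coarse
solves.

\emph{The second bound.} If $kH>\kappa_0$, then $L/\rho\le L/H\lesssim kL(kH)^r$, and the first
bound applies. Otherwise put $\mu=\ri(\sigma k^2-\eps)$, so that $A_\eps=A'+\mu M$. Define
\[
X=(A')^{-1}A_\eps=I+\mu(A')^{-1}M,\qquad\text{so that}\qquad X^{-1}=I-\mu A_\eps^{-1}M .
\]
Since $\|(A')^{-1}M\|_M\le(\sigma k^2)^{-1}$, we have $\|X\|_M\le2$. Assumption
\ref{ass:stable} and the identity $\max\{\eps,k\}L/k=1$ give
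\[
\|X^{-1}\|_M\lesssim1+\sigma kL\lesssim1+kL(kH)^r=:N_*\lesssim k .
\]

Let $B'$ approximate $(A')^{-1}$ to within $k^{-s}$, as in Lemma \ref{lem:cost}, and put
$\tilde X=I+\mu B'M$. For large $s$, the condition number of $\tilde X$ in $\|\cdot\|_M$ is
$O(N_*)$. As $B'$ is symmetric, the $M$-adjoint of $\tilde X$ is its complex conjugate.
This too can be applied in $O(\log^3k)$ steps, using the conjugate shifts and boundary
conditions.

Apply $O(N_*\log k)$ Chebyshev iterations to the normal equations of
$\tilde X\bv=B'\bff$. Since $X\bu=(A')^{-1}\bff$ and
$\|\bff\|_{D_k^{-1}}\lesssim\|u_h\|_{1,k}$, the result satisfies
$\|u_h-v\|\le Ck^{C-s}\|u_h\|_{1,k}$, with $C$ independent of $s$. Finally replace $\bv$ by
$B'(\bff-\mu M\bv)$. Because $\bu=(A')^{-1}(\bff-\mu M\bu)$, a bound of the same form now
holds for $\|u_h-v\|_{1,k}$. Choose $s$ large.
\end{proof}

Case (A) includes equilateral meshes. The count $\min\{k^3H^2,1/\rho\}$ in Theorem
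\ref{thm:plane} is therefore attained, up to logarithms, by shifts with
$\Re\zeta_j\le k^2$. For unrestricted shifts, the two bounds can be stated for the same
measure of error once the fine mesh is free of pollution.

\begin{corollary}[The optimal number of steps]\label{cor:sharp}
Consider case (A) with non-equilateral triangles, or case (B). Let Assumption
\ref{ass:stable} hold, and let $kL(kh)^2$ be sufficiently small. Let $m_{\rm opt}$ be the
least $m\ge1$ such that, for all data, some $m$-step iterate satisfies
$\|u_h-v\|_{1,k}\le\frac12\|u_h\|_{1,k}$. Then
\[
1+m_*\lesssim m_{\rm opt}\lesssim(1+m_*)\log^4k .
\]
If $kH\gtrsim1$, then $m_{\rm opt}\sim1+L/\rho$.
\end{corollary}

\begin{proof}
The upper bounds are Theorem \ref{thm:upper}, and $m_*\sim L/\rho$ when $kH\gtrsim1$. For the
lower bound we may assume that $m_*$, and hence $kL$, is large. Take $u$ from Theorem
\ref{thm:lower} with $\beta=1/10$. By \eqref{eq:quasi} and integration by parts,
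$\|u\|_{H^2(\Omega)}\lesssim k^2\|u\|$ and $\|u\|_{1,k}\le\frac32k\|u\|$. Since $kL\ge1$, Lemma
\ref{lem:stable}(ii) gives $\|u-u_h\|_{1,k}\le\frac1{20}k\|u\|$. For $m\le cm_*$, every
$m$-step iterate therefore satisfies
\[
\|u_h-v\|_{1,k}\ge k\|u-v\|-\tfrac1{20}k\|u\|\ge\tfrac{17}{20}k\|u\|
>\tfrac12\|u_h\|_{1,k}.\qedhere
\]
\end{proof}

\end{document}
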